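# Why Seeds Dominate in Deep Ensembles: A Learning-Curve Law for Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The epistemic uncertainty of a trained network has a part due to the training data and a part due to the random seed. Deep ensembles see only the second. Jain and Bates observed that it is the larger part, which regular parametric theory cannot explain. We show that the split is governed by the exponent $\alpha$ of the learning curve. First, we prove a finite-sample inequality for arbitrary learners. It implies that data variability is at most a fraction $\alpha$ of the mutual information in any Bayesian model with this exponent, and this constant is sharp. Next, we determine the split exactly for infinitely wide ReLU classifiers of any depth, trained with cross-entropy and tuned weight decay. For every smooth target on the $d$-dimensional sphere, the ratio of the resampling component to the seeds component converges to $3/d$. Finally, for targets drawn from the network prior, we compute the limiting fraction of the Bayesian mutual information that a deep ensemble reports.

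## 1 Introduction

A deep ensemble [14] trains several networks on one dataset and reports their disagreement as epistemic uncertainty. Its members never see different data, so it is not obvious why their disagreement should measure the effect of having too little data.

Jain and Bates [13] proposed an answer in two steps. They proved that a bootstrap estimator recovers the Bayesian mutual information (MI) in regular parametric models. They then split this estimator into a resampling component and a seeds component. In four deep learning tasks, the first was 0.11 to 0.66 times the second, and deep ensembles tracked the second.

These two steps concern different regimes. When training returns a unique maximum likelihood estimate, the seeds component is zero and a deep ensemble reports no uncertainty. The explanation therefore rests on an unexplained observation. Why should seeds dominate, and by how much?

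We show that the answer is set by the speed of learning. If the excess loss decays like $n^{-\alpha}$, then in the settings below data variability accounts for at most a fraction $\alpha$ of it. Parametric models have $\alpha=1$, whereas neural scaling laws typically have small exponents. Our contributions are as follows.

- **A bound for every architecture:** For any learner, data variability is bounded by the slope of the learning curve plus the gain from mixing in an ensemble trained on less data. The gain vanishes for posterior ensembles. No identifiability, smoothness or convexity is needed (Theorems 3.1 and 3.2).
- **The exact split for wide ReLU networks:** For the estimator of [13], the resampling component is asymptotically a fraction $\alpha$ of the tuned excess loss. For smooth or prior-typical targets, $\alpha=3/(d+3)$ and the deep ensemble captures all the rest. For rougher Gaussian targets it captures a vanishing fraction (Theorem 3.3).
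- **Comparison with Bayesian inference:** For prior-typical targets, the deep ensemble reports a fraction $C\,d/(d+3)$ of the Bayesian MI, where $C$ is explicit and close to one in high dimension (Theorem 3.4).

### 1.1 Illustration

Let $\theta_k\sim\mathcal N(0,\kappa_k)$ be independent, and observe each with Gaussian noise of variance $1/n$. The total posterior variance is $v(n)=\sum_k\kappa_k/(1+n\kappa_k)$. The total variance of the posterior mean under redraws of the data is
$$\sum_k\frac{n\kappa_k^2}{(1+n\kappa_k)^2}=-n\,v'(n).$$
If $v(n)\sim cn^{-\alpha}$, this is a fraction $\alpha$ of $v(n)$. The rest is prior uncertainty that the data have not removed, and resampling does not reveal it. We show that this identity persists as an inequality in general, and as an asymptotic equality for trained wide networks.

## 2 Background

**The Bootstrap Decomposition:** Let $\hat p(\mathcal D,s)$ be the class probabilities predicted at a test input after training on data $\mathcal D$ with seed $s$. Let $\mathcal D_n^b$ be the dataset $\mathcal D_n$ reweighted by $W$, where either $W/n\sim\mathrm{Dir}(1,\dots,1)$ or $W$ is symmetric multinomial with $n$ trials. With $\mathrm H$ the Shannon entropy, the quantities of [13] are
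$$\begin{aligned}
\mathrm I_b^{\rm resampling}&=\mathrm H\big(\mathbb E_{W,s}\,\hat p(\mathcal D_n^b,s)\big)-\mathbb E_W\mathrm H\big(\mathbb E_s\,\hat p(\mathcal D_n^b,s)\big),\\
\mathrm I_b^{\rm seeds}&=\mathbb E_W\mathrm H\big(\mathbb E_s\,\hat p(\mathcal D_n^b,s)\big)-\mathbb E_{W,s}\mathrm H\big(\hat p(\mathcal D_n^b,s)\big),\\
\mathrm I^{\rm ensemble}&=\mathrm H\big(\mathbb E_s\,\hat p(\mathcal D_n,s)\big)-\mathbb E_s\mathrm H\big(\hat p(\mathcal D_n,s)\big).
\end{aligned}$$
The bootstrap estimator is $\mathrm I_b=\mathrm I_b^{\rm resampling}+\mathrm I_b^{\rm seeds}$. We average all of these over the test input.

**Infinitely Wide Networks:** A fully connected ReLU network with weight and bias variances $v_w,v_b>0$ has two limiting kernels [12]. For unit inputs with $t=x\cdot x'$, start from $\Sigma^1=\Theta^1=v_b+v_wt$, put $\cos\varphi_l=\Sigma^l(t)/\Sigma^l(1)$, and iterate
$$\begin{aligned}
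\Sigma^{l+1}&=v_b+\frac{v_w\Sigma^l(1)}{2\pi}\big(\sin\varphi_l+(\pi-\varphi_l)\cos\varphi_l\big),\\
\Theta^{l+1}&=\Sigma^{l+1}+\frac{v_w}{2\pi}(\pi-\varphi_l)\,\Theta^l.
\end{aligned}\tag{1}$$
Fix any $l\ge2$ and drop the superscript. The function at initialization is $f_0\sim\mathrm{GP}(0,\Sigma)$, and $\Theta$ is the neural tangent kernel.

## 3 Theoretical Results

### 3.1 Problem Setup

A task $\theta$ is drawn from some distribution, which is a point mass in the frequentist case. Given $\theta$, the examples $Z_i=(X_i,Y_i)$ are i.i.d., with finitely many classes. The test input $X$ is independent of the task and the data, and may have any law. Its true class probabilities are $p^*=p^*(X;\theta)$.

Let $p_n=\mathbb E_s\,\hat p(\mathcal D_n,s)$ be the ensemble prediction from the first $n$ examples. We assume it has positive entries and is symmetric in those examples. Symmetry holds whenever the seed includes a shuffle. Define
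$$L_n=\mathbb E\,\mathrm{KL}(p^*\Vert p_n),\qquad \mathrm I_n^{\rm data}=\mathbb E\big[\mathrm H(\mathbb E[p_n\mid\theta,X])-\mathrm H(p_n)\big].$$
The excess log loss $L_n$, assumed finite, is the learning curve. The quantity $\mathrm I_n^{\rm data}$ measures variability under fresh datasets. It is what $\mathrm I_b^{\rm resampling}$ is designed to estimate.

We call the ensemble a *posterior ensemble* if each member predicts with a draw of $\theta$ from its conditional law given $\mathcal D_n$.

### 3.2 Data Variability and the Learning Curve

For $m<n$, mixing the logits of two ensembles gives the predictor $p^t_{n,m}\propto p_n^{1-t}p_m^t$. The rate at which its loss falls as $t$ increases from zero is
$$G_{n,m}=\mathbb E\,\langle p_n-p^*,\ \log p_n-\log p_m\rangle .$$
Thus $G_{n,m}\le0$ means that mixing in the ensemble trained on less data does not help.

**Theorem 3.1.** *For every learner and all $0\le m<n$,*
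$$\mathrm I_n^{\rm data}\le\frac{n}{n-m}\,\big(L_m-L_n+G_{n,m}\big).$$
*For a posterior ensemble, $G_{n,m}=0$ and $L_n=\mathbb E\,\mathrm I^{\rm ensemble}=\mathrm I(Y;\theta\mid X,\mathcal D_n)$.*

**Proof Sketch:** Reveal the examples one at a time. By convexity, each contributes at least as much variability as the one before. The contribution of the last $n-m$ is at most $\mathbb E\,\mathrm{KL}(p_n\Vert p_m)$, which equals the bracket. See Appendix A.1.

For example, take a Bayesian neural network of any size, with or without feature learning. If halving the data raises its average MI by 10%, then its data variability is at most 20% of the MI. Taking $m=n-1$ gives a second reading: if $\mathrm I_n^{\rm data}\ge rL_n$ for all large $n$, then $L_n=O(n^{-r})$. Data variability can stay prominent only in a model that learns quickly.

**Theorem 3.2.** *Suppose $L_n>0$ and $L_{\lfloor cn\rfloor}/L_n\to c^{-\alpha}$ for every $c\in(0,1)$. Then*
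$$\limsup_{n\to\infty}\ \mathrm I_n^{\rm data}/L_n\le\alpha$$
*in each of the following cases.*

1. *The ensemble is a posterior ensemble.*
2. *The entries of all $p_n$ are bounded below by a positive constant, and for all fixed $c,t\in(0,1)$ the excess loss of $p^t_{n,\lfloor cn\rfloor}$ is at least $(1-o(1))L_n$.*

*For every $\alpha\in(0,1)$ there is a posterior ensemble with exponent $\alpha$ and $\mathrm I_n^{\rm data}/L_n\to\alpha$.*

**Proof Sketch:** In both cases the gain is negligible, and we let $m/n$ approach one. A Beta–Bernoulli model attains equality. See Appendix A.2.

Case 2 requires no prior. An ensemble with probabilities bounded below either obeys the bound or can be improved by a constant factor, at infinitely many sample sizes, through mixing. If it obeys the bound and its total variability $\mathrm I_n^{\rm data}+\mathbb E\,\mathrm I^{\rm ensemble}$ is at least its excess loss, then seeds asymptotically supply at least a fraction $1-\alpha$ of that total.

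### 3.3 The Exact Split for Wide ReLU Networks

We now compute both components for trained networks. Inputs lie on the sphere $\mathbb S^d$, $d\ge2$, and have a positive Hölder density $\rho$ with respect to the uniform probability measure $dx$. Test inputs have the same law. Labels are binary, with $\mathbb P(Y=1\mid x)=p^*(x)=\sigma(f^*(x))$ for the logistic function $\sigma$.

All layers are trained with cross-entropy and weight decay $\lambda$ toward the initialization. The infinitely wide trained network is $\hat f=f_0+\hat h$, where
$$\hat h=\arg\min_{h}\ \frac1n\sum_{i=1}^nW_i\Big[\log\big(1+e^{(f_0+h)(X_i)}\big)-Y_i\,(f_0+h)(X_i)\Big]+\frac\lambda2\|h\|_\Theta^2. \tag{2}$$
Here $\|\cdot\|_\Theta$ is the norm of the reproducing kernel Hilbert space of $\Theta$. We take this standard limit [12, 17] as the definition of the learner. The seed is $f_0$, and $W\equiv1$ gives ordinary training.

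We consider three settings, each with a roughness index $\nu$. In (B) and (C) the target is drawn once and then held fixed, and the results hold for almost every draw.

| | Target $f^*$ | Loss used to tune $\lambda$ | Index |
|---|---|---|---|
| (A) | any $C^2$ function | single network | $\nu=3$ |
| (B) | a draw from $\mathrm{GP}(0,\Sigma)$ | ensemble | $\nu=3$ |
| (C) | a draw from a centered isotropic Gaussian process with degree-$k$ eigenvalue $\tau_k\sim\tau k^{-d-\nu}$ | ensemble | $1<\nu<3$ |

Let $L_n^\star$ be the infimum over $\lambda\in[n^{-1},n^{-1/2}]$ of the indicated expected excess log loss, under ordinary training. Let $\lambda_n$ in this range attain it up to a factor $1+o(1)$. All networks, bootstrapped or not, use $\lambda_n$.

**Theorem 3.3.** *Let $\alpha=\nu/(d+\nu)$. In all three settings $L_n^\star\sim c\,n^{-\alpha}$ for some $c>0$. For either kind of bootstrap weights, in probability,*
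$$\frac{\mathrm I_b^{\rm resampling}}{L_n^\star}\to\alpha,\qquad\frac{\mathrm I_n^{\rm data}}{L_n^\star}\to\alpha .$$
*Both $\mathrm I_b^{\rm seeds}/L_n^\star$ and $\mathrm I^{\rm ensemble}/L_n^\star$ converge to $1-\alpha$ in (A) and (B), and to $0$ in (C). In particular, in (A) and (B),*
$$\frac{\mathrm I_b^{\rm resampling}}{\mathrm I_b^{\rm seeds}}\to\frac3d,\qquad\frac{\mathrm I^{\rm ensemble}}{\mathrm I_b^{\rm seeds}}\to1,\qquad\frac{\mathrm I_b}{L_n^\star}\to1 .$$

**Proof Sketch:** We show that the error of the trained logit is, uniformly in $x$, the sum of a bias, a remnant of the initialization and a weighted average of label noise. The difficulty is that the effective dimension $n^{1-\alpha}$ exceeds $\sqrt n$ whenever seeds dominate, and Hilbert-norm bounds on the nonlinear remainder then fail. We instead prove that training acts locally on the sphere, and linearize around each test input. Tuning $\lambda$ fixes the ratio of the terms. See Appendices A.3–A.6.

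The first two limits in the last display are the counterparts of the two empirical findings of [13]. The ratio $3/d$ does not depend on the depth, the initialization variances, the input density or the particular target. Seeds dominate exactly when $d>3$. The number 3 comes from the first odd power of the angle, $\varphi^3$, in the ReLU covariance.

Setting (C) shows where the explanation stops. The resampling component still equals a fraction $\alpha$ of the loss. But an initialization smoother than the target cannot represent what remains unknown, and the ensemble understates its error by an unbounded factor.

### 3.4 Comparison with the Bayesian Mutual Information

In setting (B), let $\mathrm I^{\rm Bayes}$ be the MI under the exact posterior for the prior $\mathrm{GP}(0,\Sigma)$, averaged over the test input. Training uses $\Theta$ while the prior uses $\Sigma$, so agreement is not automatic. Put $a=\rho\,\sigma'(f^*)$ and
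$$M(u)=\Gamma(2-u)\,\Gamma(1+u)\int a(x)^{1-u}\,dx .$$

**Theorem 3.4.** *In setting (B), with $\alpha=3/(d+3)$, in probability,*
$$\frac{\mathrm I_b}{\mathrm I^{\rm Bayes}}\to C,\qquad\frac{\mathrm I^{\rm ensemble}}{\mathrm I^{\rm Bayes}}\to\frac{d}{d+3}\,C,\qquad C=\frac{M\!\left(\tfrac3{d+1}\right)^{1-\alpha}M\!\left(\tfrac1{d+1}\right)^{\alpha}}{M(\alpha)} .$$
*Moreover, $0\le\log C\le(14+2\omega^2)/d^3$, where $\omega=\log(\max a/\min a)$.*

**Proof Sketch:** The Brascamp–Lieb and Cramér–Rao inequalities give matching bounds on the posterior variance. We evaluate them by the same localization. The quantity $\log C$ is a Jensen gap of the convex function $\log M$. See Appendix A.7.

## 4 Related Work

### 4.1 Seeds and Data Variability

Variance decompositions into initialization and data terms are known exactly for random feature regression in proportional limits [1, 8]. Dominance of the initialization term has been observed in trained networks [2, 13], and Huang et al. [11] study how to remove it. Ravanbakhsh et al. [18] measure the fraction of reducible loss visible to language model ensembles. Young [21] shows that the spread of interpolating linear ensembles is set by the initialization scale. Setting (C) is a failure of a related kind.

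### 4.2 Learning Curves

The identity between MI and Bayesian excess log loss appears in Xu and Raginsky [20]. The convexity step in Theorem 3.1 is a form of entropy tensorization, the analogue of the Efron–Stein inequality [4]. The closest bound we know is due to Eaton et al. [9], who control disagreement between regressors by the local drop of the optimal loss in *model size*. Ours uses sample size, isolates the data component and has a sharp constant.

### 4.3 Wide Ensembles and Smoothing

For squared loss, randomized priors with perturbed targets give exact posterior samples in linear models [16] and in modified wide networks [10]. For cross-entropy, Plenk et al. [17] derive the limit (2) for smooth activations and propose a linearized approximation to the ensemble covariance. We prove that a linearization of this kind is asymptotically exact as $n$ grows.

Chen et al. [6] identify the rate $n^{-3/(d+3)}$ for randomly initialized wide networks under squared loss. The link between endpoint expansions of ReLU kernels and their spectra is due to Bietti and Bach [3]. Our localization follows Silverman's equivalent kernel idea [19]. The fixed ratio of squared bias to variance at an optimal bandwidth is classical for linear smoothers, and Nychka [15] related their sum to the posterior variance.

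## 5 Discussion

### 5.1 Limitations

Theorems 3.1 and 3.2 cover every architecture, but they bound $\mathrm I^{\rm data}_n$ rather than its bootstrap estimate. For a general optimizer, the gain $G_{n,m}$ must be measured or assumed small. Theorems 3.3 and 3.4 treat the bootstrap itself, but only for binary labels, fixed dimension and infinite width, where features are not learned. All ensembles here have infinitely many members. We report no new experiments.

### 5.2 Future Directions

Both $L_m-L_n$ and $G_{n,m}$ can be estimated from held-out labels without knowing the irreducible loss. One can therefore measure how close practical ensembles come to equality in Theorem 3.1. On the theoretical side, the exact split for networks that learn features remains open.

## 6 Conclusion

The dominance of seeds is tied to slow learning. Under the conditions of Theorem 3.2, data variability is at most a fraction $\alpha$ of the excess loss. Tuned wide ReLU networks attain this fraction, and for smooth or prior-typical targets their random initialization supplies exactly the remainder.

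## References

1. B. Adlam, J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. arXiv:2011.03321.
2. A. Atanasov, B. Bordelon, S. Sainathan, C. Pehlevan. The onset of variance-limited behavior for networks in the lazy and rich regimes. arXiv:2212.12147.
3. A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
5. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
6. G. Chen, Y. Li, Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626.
7. F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
8. S. d'Ascoli, M. Refinetti, G. Biroli, F. Krzakala. Double trouble in double descent. arXiv:2003.01054.
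9. E. Eaton et al. Model agreement via anchoring. arXiv:2602.23360.
10. B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.
11. Z. Huang, H. Lam, H. Zhang. Efficient uncertainty quantification and reduction for over-parameterized neural networks. arXiv:2306.05674.
12. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
13. A. Jain, S. Bates. Deep ensembles for epistemic uncertainty: a frequentist perspective. arXiv:2510.22063.
14. B. Lakshminarayanan, A. Pritzel, C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. NeurIPS, 2017.
15. D. Nychka. Bayesian confidence intervals for smoothing splines. *JASA* 83, 1988.
16. I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
17. J. Plenk et al. The neural tangent kernel for classification. arXiv:2605.17606.
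18. S. Ravanbakhsh, D. Nitchi, K. Ngo. Scaling laws of ensemble uncertainty in language models. arXiv:2611.32801.
19. B. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 1984.
20. A. Xu, M. Raginsky. Minimum excess risk in Bayesian learning. arXiv:2012.14868.
21. R. Young. Epistemic uncertainty is not the reducible kind. arXiv:2606.12646.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Let $\bar p_j=\mathbb E[p_n\mid\theta,X,Z_1,\dots,Z_j]$ and
$$\Delta_j=\mathbb E\,\mathrm{KL}(\bar p_j\Vert\bar p_{j-1})=\mathbb E\,\mathrm H(\bar p_{j-1})-\mathbb E\,\mathrm H(\bar p_j).$$
Then $\mathrm I_n^{\rm data}=\sum_{j=1}^n\Delta_j$.

Condition on $(\theta,X)$ and average both arguments of $\mathrm{KL}(\bar p_{j+1}\Vert\bar p_j)$ over $Z_1$. By independence and symmetry, the resulting pair has the law of $(\bar p_j,\bar p_{j-1})$. Joint convexity of KL gives $\Delta_{j+1}\ge\Delta_j$. Hence
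$$\frac{n-m}{n}\,\mathrm I_n^{\rm data}\le\sum_{j>m}\Delta_j=\mathbb E\,\mathrm{KL}(p_n\Vert\bar p_m)\le\mathbb E\,\mathrm{KL}(p_n\Vert p_m).$$
The last step holds because $p_m$ is a function of $(X,Z_1,\dots,Z_m)$, so the difference is $\mathbb E\,\mathrm{KL}(\bar p_m\Vert p_m)\ge0$. Since $L_m-L_n=\mathbb E\langle p^*,\log p_n-\log p_m\rangle$, the right side equals $L_m-L_n+G_{n,m}$.

For a posterior ensemble, $p_n=\mathbb E[p^*\mid X,\mathcal D_n]$. Conditioning on $(X,\mathcal D_n)$ gives $G_{n,m}=0$ and $L_n=\mathbb E\,\mathrm H(p_n)-\mathbb E\,\mathrm H(p^*)$. This is both $\mathbb E\,\mathrm I^{\rm ensemble}$ and the MI. ∎

### A.2 Proof of Theorem 3.2

**The bound.** Let $m=\lfloor cn\rfloor$. It suffices to show $\limsup G_{n,m}/L_n\le0$. Theorem 3.1 then gives $\limsup\mathrm I_n^{\rm data}/L_n\le(c^{-\alpha}-1)/(1-c)$, which tends to $\alpha$ as $c\uparrow1$.

In case 1, $G_{n,m}=0$. In case 2, let $c_0$ be the lower bound on the probabilities. The second derivative in $t$ of $\mathrm{KL}(p^*\Vert p^t_{n,m})$ is the variance of $\log p_m-\log p_n$ under $p^t_{n,m}$. By Pinsker's inequality it is at most
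$$c_0^{-2}\|p_m-p_n\|_\infty^2\le c_0^{-2}\big(\mathrm{KL}(p^*\Vert p_m)+\mathrm{KL}(p^*\Vert p_n)\big).$$
So $(1-o(1))L_n\le L_n-tG_{n,m}+t^2(L_m+L_n)/(2c_0^2)$. Divide by $tL_n$, let $n\to\infty$, and then let $t\downarrow0$.

**Sharpness.** Choose $u>1$ and $v>0$ with $u+v=1/(1-\alpha)$. Training and test inputs equal $j\in\mathbb N$ with probability $q_j\propto j^{-u}$. Labels at $j$ are Bernoulli$(\theta_j)$, with independent $\theta_j\sim\mathrm{Beta}(j^v,j^v)$. Let $n_j$ count the examples at $j$, and set
$$F(n)=\frac12\sum_j\frac{q_j}{2j^v+nq_j}.$$
A Riemann sum gives $F(n)\sim c\,n^{-\alpha}$. Convexity of $F$ then gives $-nF'(n)\sim\alpha F(n)$.

Under a $\mathrm{Beta}(y,z)$ posterior, the MI is $[y\,g(y)+z\,g(z)]/(y+z)-g(y+z)$. Here $g(y)=\psi(y+1)-\log y=1/(2y)+O(y^{-2})$, and $\psi$ is the digamma function. This formula and Pinsker's inequality give, respectively,
$$L_n=\frac12\sum_jq_j\,\mathbb E\,\frac{1+O(j^{-v})}{2j^v+n_j},\qquad \mathrm I_n^{\rm data}\ge2\sum_jq_j\,\mathbb E\,\frac{n_j\theta_j(1-\theta_j)}{(2j^v+n_j)^2}.$$
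We have $\mathbb E(2j^v+n_j)^{-1}=O((j^v+nq_j)^{-1})$. So the indices with $j/n^{1-\alpha}\notin[\epsilon,1/\epsilon]$ contribute $O(\epsilon+\epsilon^{\alpha/(1-\alpha)})\,n^{-\alpha}$ to $L_n$, $F$ and $-nF'$. For the other indices, $n_j/(nq_j)\to1$ and $\theta_j\to1/2$ in probability, uniformly. Thus $L_n\sim F(n)$ and $\mathrm I_n^{\rm data}\ge(1-o(1))(-nF'(n))$. Together with the upper bound, the ratio tends to $\alpha$. ∎

### A.3 Notation and Kernel Estimates

Write $|x-y|$ for geodesic distance and $w=\sigma'(f^*)$, so that $a=\rho w$. Degree-$k$ spherical harmonics form a space of dimension $N_k\sim Ak^{d-1}$. A zonal kernel with eigenvalues $\mu_k$ equals $\sum_k\mu_kN_kP_k(x\cdot y)$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. We have $|P_k|\le1$, and $\varphi\mapsto P_k(\cos\varphi)$ is $k$-Lipschitz by Bernstein's inequality.

Constants in $\lesssim$ may depend on the network, $d$, $\rho$ and $f^*$, but not on $n$, $\lambda$ or $x$. The letter $c$ denotes a positive constant that may change between lines.

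**Lemma A.1.** *The eigenvalues $\mu_k$ of $\Theta$ and $\kappa_k$ of $\Sigma$ are positive, with $\mu_k\sim\mu k^{-d-1}$ and $\kappa_k\sim\kappa k^{-d-3}$ for some $\mu,\kappa>0$. Put $q=1$ for $\Theta$ and $q=3$ for $\Sigma$. For every fixed $m$, each sequence extends to a smooth function of $s\ge0$ that is comparable to $(1+s)^{-d-q}$ and has $j$th derivative $O((1+s)^{-d-q-j})$ for $j\le m$.*

*Proof.* As functions of $\cos\varphi$, both $\pi-\varphi$ and $\sin\varphi+(\pi-\varphi)\cos\varphi$ have nonnegative Taylor coefficients, infinitely many of them positive. Since $v_b,v_w>0$, induction in (1) shows that all Taylor coefficients of $\Sigma$ and $\Theta$ in $t$ are positive. The kernel $t^k$ has nonnegative eigenvalues and a positive $k$th one, so $\kappa_k,\mu_k>0$. The same induction gives $|\cos\varphi_l|<1$ for $t\in[-1,1)$, so the kernels are analytic there.

Near $t=1$, put $z=\sqrt{1-t}$. We claim that $\Sigma^l$ is analytic in $z$ with expansion $\Sigma^l(1)-c_2z^2+c_3z^3+\cdots$, where $c_2>0$, $c_3\ge0$, and $c_3>0$ for $l\ge2$. This is clear for $l=1$. If it holds for $l$, then $\varphi_l=cz+O(z^2)$ is analytic in $z$, and (1) reads
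$$\Sigma^{l+1}=v_b+\frac{v_w}2\Sigma^l+\frac{v_w\Sigma^l(1)}{6\pi}\varphi_l^3+O(z^5).$$
This proves the claim. The second recursion in (1) now shows that $\Theta$ is analytic in $z$ with a negative linear coefficient.

Even powers of $z$ are polynomials in $t$ and affect finitely many eigenvalues. For odd $j$, the Funk–Hecke and Rodrigues formulas give the eigenvalues of $z^j$ as
$$c_{d,j}\,\frac{\Gamma(k-j/2)}{\Gamma(-j/2)\,\Gamma(k+j/2+d)},\qquad c_{d,j}>0 .$$
For large $k$ this is holomorphic in a sector and of order $k^{-d-j}$, so Cauchy's estimates give the derivative bounds. Since $\Gamma(-1/2)<0<\Gamma(-3/2)$, the leading terms are as stated.

Subtracting the Taylor polynomial of degree $2m'$ in $z$ leaves a $C^{m'}$ function of $t$. Its eigenvalues are $O(k^{-m'})$ by Jackson's theorem. Take $m'>m+d+3$, interpolate these remainders by bumps of fixed width at the integers, and adjust the extension on a bounded interval. ∎

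Let $T$ be the integral operator of either kernel with respect to $dx$. For $\lambda\le1$ and $b$ in a fixed compact interval of $(0,\infty)$ containing the range of $a$, define
$$J=\lambda^{-1/(d+q)},\qquad S_b=T(\lambda+bT)^{-1},\qquad R_b=\lambda(\lambda+bT)^{-1}=I-bS_b .$$
Put $\Phi(x,y)=J^d(1+J|x-y|)^{-d-7/4}$ and $\beta=1/(8d+16)$. Then
$$\int\Phi(x,y)\,|x-y|^s\,dy\lesssim J^{-s}\qquad(0\le s<7/4). \tag{3}$$

**Lemma A.2.** *The kernel of $S_b$ satisfies $|S_b(x,y)|\lesssim\Phi(x,y)$. If $J|x-x'|$, $J|y-y'|$ and $|b-b'|$ are at most $\eta\le1$, then*
$$|S_b(x,y)-S_{b'}(x',y')|\lesssim\eta^\beta\,\Phi(x,y).$$

*Proof.* We use the following localization theorem [7, §2.6]. There is $m=m(d)$ such that, if $\chi\in C^m[0,\infty)$ is supported in $[0,2]$ and constant near $0$, then for integers $N\ge1$,
$$\Big|\sum_k\chi(k/N)N_kP_k(x\cdot y)\Big|\le C_d\|\chi\|_{C^m}N^d(1+N|x-y|)^{-d-2}.$$

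The multiplier of $S_b$ is $g(s)=\mu(s)/(\lambda+b\mu(s))$, where $\mu(s)$ is the extension from Lemma A.1 for the kernel in question. Fix a smooth cutoff $\chi_0$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Write $g(s)=b^{-1}\chi_0(s/\lceil J\rceil)+\tilde g(s)$. The chain rule gives, for $j\le m$,
$$|\tilde g^{(j)}(s)|\lesssim\min\Big(\frac{1+s}J,\frac J{1+s}\Big)^{d+1}(1+s)^{-j}.$$
Apply the theorem to the cutoff term and to a smooth dyadic decomposition of $\tilde g$, bounding the terms $k=0,1$ directly. This gives
$$|S_b(x,y)|\lesssim\sum_{N=1,2,4,\dots}\min\Big(\frac NJ,\frac JN\Big)^{d+1}\frac{N^d}{(1+N|x-y|)^{d+2}}\lesssim\frac{J^d}{(1+J|x-y|)^{d+2}}. \tag{4}$$
Indeed, after extracting $(1+J|x-y|)^{-d-2}$, the terms are at most $JN^{d-1}$ for $N\le J$ and $J^{d+1}/N$ for $N>J$, and $d\ge2$.

The increment in the lemma is also bounded by the right side of (4). Moreover, $g(k)$ and $|\partial_bg(k)|$ are $O(\min(1,(J/k)^{d+1}))$, and $P_k$ changes by $O((k\eta/J)^{1/2})$. Summing over $k$ bounds the increment by $O(J^d\eta^{1/2})$. Take the geometric mean of these two bounds, with weight $2\beta$ on the second. ∎

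### A.4 Local Solution of the Training Equation

From now on, $\lambda\in[n^{-1},n^{-1/2}]$ for the kernel $\Theta$, and $\lambda=1/n$ for the kernel $\Sigma$. In both cases $n^{1/(2d+2)}\le J\le n^{1/(d+1)}$.

An event is *overwhelming* if its complement has probability $O(n^{-m})$ for every $m$, uniformly in $\lambda$. We write $U\prec D$ if $U\le n^\epsilon D$ is overwhelming for every $\epsilon>0$.

The Gaussian targets have increments of variance $O(|x-y|)$, since $\nu>1$. They are therefore almost surely $1/4$-Hölder, and their Hölder norm has all moments. Fix $\gamma\in(0,\beta)$ such that $\rho$ and $f^*$ are $\gamma$-Hölder. Define
$$\|u\|_J=\|u\|_\infty+\sup_{0<|x-x'|\le1/J}\frac{|u(x)-u(x')|}{(J|x-x'|)^\gamma}.$$
For a family $(u_b)$ of functions, put $\|u_\bullet\|_*=\sup_b\|u_b\|_J$.

Partition the sphere into cells of diameter at most $r=n^{-2/(2d+1)}$ and measure at least $cr^d$. Then $Jr\le n^{-c}$ and $nr^d\ge n^c$. Let $P=\rho\,dx$ and $P_W=n^{-1}\sum_iW_i\delta_{X_i}$. Let $\Omega$ be the event that
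$$\max_iW_i\le\log^2n\qquad\text{and}\qquad|P_W(Q)/P(Q)-1|\le n^{-c}\ \text{ for every cell }Q.$$
For small $c$, binomial and gamma tail bounds show that $\Omega$ is overwhelming for unit, multinomial and Dirichlet weights. Since $\Phi(x,\cdot)$ varies by a bounded factor on each cell, $\int\Phi(x,\cdot)\,dP_W\lesssim1$ on $\Omega$.

**Lemma A.3.** *Let $K$ be the kernel of $T$. On $\Omega$, suppose continuous functions $u,F$ satisfy*
$$\lambda u+\frac1n\sum_iW_ic_i\,u(X_i)K(\cdot,X_i)=F,\qquad\max_i|c_i-w(X_i)|\le\eta\le1 .$$
*Put $F_b=(\lambda+bT)^{-1}F$. Then*
$$\sup_x|u(x)-F_{a(x)}(x)|\lesssim(\eta+n^{-c})\big(\|u\|_\infty+\|F_\bullet\|_*\big).$$

*Proof.* Applying $(\lambda+bT)^{-1}$ gives, for every $b$,
$$u(x)-F_b(x)=b\int S_b(x,y)u(y)\,dy-\frac1n\sum_iW_ic_i\,u(X_i)S_b(x,X_i). \tag{5}$$
With $b$ fixed, Lemma A.2 yields $\|u\|_J\lesssim\|u\|_\infty+\|F_\bullet\|_*$.

Now fix $x$ and take $b=a(x)$. Replacing $c_i$ by $w(X_i)$ in (5) costs $O(\eta\|u\|_\infty)$. On each cell, the function $y\mapsto S_b(x,y)w(y)u(y)$ oscillates by $O((Jr)^\gamma\|u\|_J\Phi(x,y))$. So replacing $P_W$ by $P$ costs $O(n^{-c}\|u\|_J)$. What remains is
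$$\int S_b(x,y)\,(a(x)-a(y))\,u(y)\,dy,$$
which is $O(J^{-\gamma}\|u\|_\infty)$ by (3). ∎

### A.5 Linearization of the Trained Network

In this section and the next, $T$ is the operator of $\Theta$. Put
$$\delta^2=J^{-\nu}+J^d/n,\qquad\varepsilon_i=Y_i-p^*(X_i),\qquad\zeta_b(x)=\frac1n\sum_iW_i\varepsilon_iS_b(x,X_i).$$
Note that $n^{-1/2}\le\delta\lesssim n^{-c}$. In setting (B), write $\tau_k=\kappa_k$ and $\tau=\kappa$.

**Lemma A.4.** $\|R_\bullet f_0\|_*+\|R_\bullet f^*\|_*+\|\zeta_\bullet\|_*\prec\delta$. *In setting (A), also* $\sup_b\|R_bf^*\|_\infty=o(\delta)$.

*Proof.* Suppose that for every $p$, a continuous random field $u_b(x)$ has $L^p$ norm $O(D)$ and increments of $L^p$ norm $O(D(J|x-x'|+|b-b'|)^\beta)$. Apply Kolmogorov's continuity theorem, after rescaling, on each of $O(J^d)$ balls of radius $2/J$. For all large $p$ this gives
$$\mathbb E\|u_\bullet\|_*^p\lesssim J^dD^p. \tag{6}$$

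*Label noise.* Condition on inputs and weights in $\Omega$. The $\varepsilon_i$ are independent, bounded and centered, and $n^{-2}\sum_iW_i^2\Phi(x,X_i)^2\lesssim J^d\log^2n/n$. Hoeffding's inequality and Lemma A.2 give (6) for $\zeta$, with $D=(J^d/n)^{1/2}\log n$.

*Gaussian functions.* The multiplier $r_k=\lambda/(\lambda+b\mu_k)$ of $R_b$ and its $b$-derivative are $O(\min(1,((1+k)/J)^{d+1}))$. Hence, for $1<\nu\le3$,
$$\sum_kN_k\tau_kr_k^2\lesssim J^{-\nu},\qquad\sum_kkN_k\tau_kr_k^2\lesssim J^{1-\nu}.$$
Since $1-P_k(\cos\varphi)\le k\varphi$, (6) holds for $R_\bullet f^*$ in (B) and (C) with $D=J^{-\nu/2}$. It holds likewise for $R_\bullet f_0$ with $D=J^{-3/2}$. Markov's inequality now settles $f_0$ and $\zeta$.

For $f^*$, apply Borel–Cantelli along $\lambda=2^{-j}$, for each interval of $b$ in a countable exhaustion of $(0,\infty)$. As $R_b$ depends only on $\lambda/b$, almost every $f^*$ satisfies $\|R_\bullet f^*\|_*\lesssim J^{-\nu/2+\epsilon}$ for all small $\lambda$ and every $\epsilon>0$.

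*Smooth targets.* In (A), write
$$R_bf^*(x)=r_0f^*(x)-b\int S_b(x,y)\,(f^*(y)-f^*(x))\,dy.$$
The kernel depends only on $|x-y|$, and the mean of $f^*$ at distance $\varphi$ from $x$ is $f^*(x)+O(\varphi^2)$. So (3) gives $\|R_bf^*\|_\infty\lesssim J^{-5/3}$. Also, $R_b$ commutes with rotations and is uniformly bounded in supremum norm, so $R_bf^*$ has Lipschitz constant $O(1)$. Interpolating gives $\|R_bf^*\|_J\lesssim J^{-5/3+2\gamma/3}=o(J^{-3/2})$. ∎

**Lemma A.5.** *Let*
$$\ell(x)=-R_{a(x)}f^*(x)+R_{a(x)}f_0(x)+\zeta_{a(x)}(x).$$
*Then $\|\hat f-f^*\|_\infty\prec\delta$ and $\|\hat f-f^*-\ell\|_\infty\prec n^{-c}\delta$.*

*Proof.* For $t\in[0,1]$, solve (2) with initial function $f^*+t(f_0-f^*)$ and labels $p^*(X_i)+t\varepsilon_i$. Let $e_t$ be the trained function minus $f^*$. Strong convexity makes $t\mapsto e_t$ continuous in supremum norm. We have $e_0=0$ and $e_1=\hat f-f^*$.

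The stationarity condition is
$$\lambda e_t+\frac1n\sum_iW_ic_i\,e_t(X_i)\Theta(\cdot,X_i)=tF,\qquad F=\lambda(f_0-f^*)+\frac1n\sum_iW_i\varepsilon_i\Theta(\cdot,X_i).$$
Here $c_i$ is the difference quotient of $\sigma$ between $f^*(X_i)$ and $f^*(X_i)+e_t(X_i)$, so $|c_i-w(X_i)|\le\|e_t\|_\infty$. Also $F_b=R_b(f_0-f^*)+\zeta_b$, so $F_{a(x)}(x)=\ell(x)$.

Let $D=n^\epsilon\delta$, with $\epsilon$ small enough that $D\lesssim n^{-c}$. Work on the overwhelming event where $\Omega$ holds and $\|F_\bullet\|_*\le D$. Whenever $y=\|e_t\|_\infty\le1$, Lemma A.3 gives
$$y\le D+O\big((y+n^{-c})(y+D)\big).$$
For large $n$ this excludes $y=2D$. By continuity, $\|e_1\|_\infty<2D$. A second application of Lemma A.3, with $\eta=2D$, gives $\|e_1-\ell\|_\infty\lesssim n^{-c}D$. ∎

### A.6 Proof of Theorem 3.3

All error terms below are uniform in $x$ and in $\lambda\in[n^{-1},n^{-1/2}]$.

**Step 1: From logits to entropies.** Fix $x$ and let $p=\sigma(\hat f(x))$. The moments of $\ell(x)$ grow at most polynomially in $n$, so the exceptional events in Lemma A.5 are negligible. For every $m$ and $\epsilon>0$,
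$$\|p-p^*\|_{L^m}\lesssim n^\epsilon\delta,\qquad\|p-p^*-w\ell\|_{L^m}\lesssim n^{-c}\delta. \tag{7}$$
Because $p^*$ is bounded away from $0$ and $1$, uniformly for $y\in[0,1]$,
$$\mathrm H(y)=\mathrm H(p^*)+\mathrm H'(p^*)(y-p^*)-\frac{(y-p^*)^2}{2w}+O(|y-p^*|^3).$$
Let subscripts denote conditional expectations. For $\sigma$-fields $\mathcal A\subset\mathcal G\subset\mathcal F$, (7) gives
$$\mathbb E[\mathrm H(p_{\mathcal G})-\mathrm H(p_{\mathcal F})\mid\mathcal A]=\frac w2\,\mathbb E[(\ell_{\mathcal F}-\ell_{\mathcal G})^2\mid\mathcal A]+o(\delta^2)\quad\text{in }L^1. \tag{8}$$

Similarly, for any $\mathcal G$,
$$\mathbb E\,\mathrm{KL}(p^*\Vert p_{\mathcal G})=\frac w2\,\mathbb E\,\ell_{\mathcal G}^2+o(\delta^2). \tag{9}$$
To justify (9), note that by (7) the prediction $p_{\mathcal G}$ lies in any fixed neighborhood of $p^*$ with overwhelming probability. Taylor expansion applies there. On the remaining event, use $\mathrm{KL}(p^*\Vert p_{\mathcal G})\le\mathbb E[\,|\hat f(x)-f^*(x)|\mid\mathcal G]$. This has $L^2$ norm $O(n)$, since stationarity gives $\|\hat h\|_\infty\le\Theta(1)/\lambda$.

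**Step 2: The components.** Each of the four MI quantities has the form (8). For $\mathrm I^{\rm ensemble}$ and $\mathrm I_b^{\rm seeds}$, the difference $\ell_{\mathcal F}-\ell_{\mathcal G}$ is $R_{a(x)}f_0(x)$.

Put $U_i=\varepsilon_iS_{a(x)}(x,X_i)$. For $\mathrm I_n^{\rm data}$, the difference is $n^{-1}\sum_iU_i$. Lemma A.2 and (3) give
$$\mathbb E\,U_1^2=\int a(y)S_{a(x)}(x,y)^2\,dy=a(x)\int S_{a(x)}(x,y)^2\,dy+O(J^{d-\gamma}).$$

For $\mathrm I_b^{\rm resampling}$, the difference is $n^{-1}\sum_i(W_i-1)U_i$. Its variance given the data is the empirical variance of the $U_i$, divided by $n+1$ for Dirichlet weights and by $n$ for multinomial weights. Since $\mathbb E\,U_1=0$, $\mathbb E\,U_1^4\lesssim J^{3d}$ and $J^d=o(n)$, this empirical variance is $\mathbb E\,U_1^2+o(J^d)$ in $L^1$.

Define
$$\begin{aligned}
\mathcal S&=\frac12\int a\sum_kN_k\kappa_k\Big(\frac{\lambda}{\lambda+a\mu_k}\Big)^2dx,\\
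\mathcal V&=\frac1{2n}\int\sum_kN_k\Big(\frac{a\mu_k}{\lambda+a\mu_k}\Big)^2dx,\\
\mathcal B&=\frac12\int a(x)\,\big(R_{a(x)}f^*(x)\big)^2dx .
\end{aligned}$$
Integrate (8) and (9) against $\rho$. Up to errors $o(\delta^2)$ in $L^1$:

- $\mathrm I^{\rm ensemble}$ and $\mathrm I_b^{\rm seeds}$ equal $\mathcal S$;
- $\mathrm I_n^{\rm data}$ and $\mathrm I_b^{\rm resampling}$ equal $\mathcal V$;
- the excess loss is $\mathcal B+\mathcal V$ for the ensemble and $\mathcal B+\mathcal V+\mathcal S$ for a single network.

**Step 3: Evaluating the sums.** Use Lemma A.1, Riemann sums, and $\int_0^\infty y^{u-1}(1+y)^{-2}dy=\Gamma(u)\Gamma(2-u)$ for $0<u<2$. As $\lambda\to0$,
$$\mathcal S\sim\frac{A\kappa}{6}\Big(\frac\lambda\mu\Big)^{\frac3{d+1}}M\Big(\frac3{d+1}\Big),\qquad\mathcal V\sim\frac{A}{2dn}\Big(\frac\mu\lambda\Big)^{\frac d{d+1}}M\Big(\frac1{d+1}\Big). \tag{10}$$
In (A), $\mathcal B=o(\delta^2)$ by Lemma A.4. In (B) and (C), we claim that almost surely
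$$\mathcal B\sim\frac{A\tau}{2\nu}\Big(\frac\lambda\mu\Big)^{\frac\nu{d+1}}M\Big(\frac\nu{d+1}\Big). \tag{11}$$

Since $a$ depends on $f^*$, we prove this simultaneously for all positive continuous $a$. Let $g_t=t(t+T)^{-1}f^*$, so that $R_bf^*=g_{\lambda/b}$. With $u=\nu/(d+1)$, its pointwise variance is
$$s(t)=\sum_kN_k\tau_k\Big(\frac t{t+\mu_k}\Big)^2\sim\frac{A\tau}{\nu}\,\Gamma(2-u)\Gamma(1+u)\,(t/\mu)^u .$$
Its covariance operator has trace $s(t)$ and norm $O(t^{(d+\nu)/(d+1)})$. So for a measurable set $Q$, the integral $\int_Qg_t^2$ has mean $|Q|s(t)$ and variance $O(t^{d/(d+1)}s(t)^2)$.

Fix a sequence of finite partitions with mesh tending to zero. By Borel–Cantelli, almost surely $\int_Qg_t^2/s(t)\to|Q|$ for all their cells, along each grid $t=e^{-j/m}$, $j\to\infty$. Since $\|g_t\|_2$ is monotone in $t$, we get $\|g_t\|_2^2\lesssim s(t)$ for all small $t$. Comparing multipliers gives $\|t\,\partial_tg_t\|_2\le\|g_t\|_2$.

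Given $m$, choose a partition on whose cells $\log a$ varies by at most $1/m$. On each cell, replace $\lambda/a(x)$ by one grid point within a factor $e^{2/m}$ of it. By Cauchy–Schwarz in $\log t$, the resulting change in $x\mapsto g_{\lambda/a(x)}(x)$ has squared $L^2$ norm at most
$$\frac2m\int_{c\lambda}^{\lambda/c}\|t\,\partial_tg_t\|_2^2\,\frac{dt}t\lesssim\frac{s(\lambda)}m .$$
Letting $\lambda\to0$ and then $m\to\infty$ gives $2\mathcal B\sim\int a\,s(\lambda/a)\,dx$, which is (11).

**Step 4: Tuning.** In every setting, the loss being tuned is uniformly $1+o(1)$ times
$$c_1\lambda^{\nu/(d+1)}+c_2\,n^{-1}\lambda^{-d/(d+1)},\qquad c_1,c_2>0.$$
The second term corresponds to $\mathcal V$. The first corresponds to $\mathcal S$ in (A) and to $\mathcal B$ in (B) and (C).

The minimizer $\lambda^\circ$ of this expression has order $n^{-(d+1)/(d+\nu)}$. It lies in the tuning range for large $n$, because $1<\nu<d+2$. The minimum is a constant times $n^{-\alpha}$. With $y=(\lambda/\lambda^\circ)^{1/(d+1)}$, the expression divided by its minimum is
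$$(1-\alpha)\,y^\nu+\alpha\,y^{-d}.$$
This has a unique minimum at $y=1$ and diverges at $0$ and $\infty$. Hence $\lambda_n/\lambda^\circ\to1$, and the two terms are asymptotically $(1-\alpha)L_n^\star$ and $\alpha L_n^\star$. Also $\delta^2=O(L_n^\star)$ at $\lambda_n$.

Finally, (10) and (11) give $\mathcal S\sim\mathcal B$ in (B) and $\mathcal S=o(\mathcal B)$ in (C). Step 2 now yields all the stated limits. ∎

### A.7 Proof of Theorem 3.4

**Step 1: Posterior concentration.** Estimate $p^*$ by averaging the labels in each cell of Section A.4. Each cell contains at least $n^c$ examples with overwhelming probability, and the Hölder norm of $f^*$ has all moments. By Hoeffding's inequality, the estimate is uniformly within $n^{-c}$ of $\sigma(f^*)$ with overwhelming probability under the joint law of $(f^*,\mathcal D_n)$.

If $f$ is a posterior draw, then $(f,\mathcal D_n)$ has that same joint law. So $\|\sigma(f)-\sigma(f^*)\|_\infty\le2n^{-c}$ is overwhelming. Multiply the exceptional probabilities by $n$, sum over $n$, and apply Fubini's theorem and Markov's inequality. Since $f^*$ is bounded, for almost every $f^*$ there is a sequence $\eta\to0$ such that
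$$\mathbb P\big(\|f-f^*\|_\infty>\eta\mid\mathcal D_n\big)\le1/n \tag{12}$$
with probability tending to one. We work on this event and on $\Omega$, with $W\equiv1$.

**Step 2: A Gaussian variance.** Now let $T$ be the operator of $\Sigma$ and $\lambda=1/n$, so that $J^d/n=n^{-\alpha}$. Fix $x$ distinct from the inputs. Let $\mathbf\Sigma$ be the prior covariance of $(f(X_1),\dots,f(X_n),f(x))$, which is almost surely invertible because all $\kappa_k>0$.

Suppose $\max_i|c_i-w(X_i)|=o(1)$. The last diagonal entry of $(\mathbf\Sigma^{-1}+\mathrm{diag}(c_1,\dots,c_n,0))^{-1}$ is $u(x)$, where $u$ solves
$$u+\sum_ic_i\,u(X_i)\Sigma(\cdot,X_i)=\Sigma(\cdot,x).$$
Divide by $n$ and apply Lemma A.3. Here $F_b=S_b(\cdot,x)/n$, so $\|F_\bullet\|_*\lesssim n^{-\alpha}$ by Lemma A.2. We first obtain $\|u\|_\infty\lesssim n^{-\alpha}$, and then, uniformly in $x$,
$$u(x)\sim v(x):=\sum_k\frac{N_k\kappa_k}{1+na(x)\kappa_k}\asymp n^{-\alpha}. \tag{13}$$

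**Step 3: The posterior variance.** The posterior density of the above vector is proportional to $e^{-U}$, where
$$\nabla^2U=\mathbf\Sigma^{-1}+\mathrm{diag}\big(\sigma'(f(X_1)),\dots,\sigma'(f(X_n)),0\big).$$
Let $\phi=\sigma(f(x))$. Integration by parts and Cauchy–Schwarz give the Cramér–Rao bound
$$\mathrm{Var}\,\phi\ge(\mathbb E\nabla\phi)^\top(\mathbb E\nabla^2U)^{-1}(\mathbb E\nabla\phi).$$
By (12) and (13), the right side is $(1+o(1))\,w(x)^2v(x)$.

For the upper bound, condition on the convex set where every coordinate is within $\eta$ of the corresponding value of $f^*$. The Brascamp–Lieb inequality [5] states that $\mathrm{Var}\,\phi\le\mathbb E[\nabla\phi^\top(\nabla^2U)^{-1}\nabla\phi]$ for such a conditioned law. Using (13) with $c_i=w(X_i)-\eta$, this is at most $(1+o(1))\,w(x)^2v(x)$. Removing the conditioning adds at most $1/n=o(v(x))$.

The MI at $x$ is the posterior mean of $\mathrm{KL}(\phi\Vert\mathbb E\phi)$. By (12) and Taylor expansion, it equals $(1+o(1))\,\mathrm{Var}\,\phi/(2w(x))+O(1/n)$. Integrating over $x$ and evaluating the Riemann sum gives
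$$\mathrm I^{\rm Bayes}\sim\frac12\int a\,v\,dx\sim\frac{A(d+3)}{6d}\,\kappa^{1-\alpha}n^{-\alpha}M(\alpha).$$

**Step 4: The constant.** By the proof of Theorem 3.3, $\mathrm I_b\sim\mathcal S/(1-\alpha)\sim\mathcal V/\alpha$. Take the geometric mean of the last two expressions with weights $1-\alpha$ and $\alpha$. The powers of $\lambda$ in (10) cancel, leaving
$$\mathrm I_b\sim\frac{A(d+3)}{6d}\,\kappa^{1-\alpha}n^{-\alpha}\,M\Big(\frac3{d+1}\Big)^{1-\alpha}M\Big(\frac1{d+1}\Big)^{\alpha}.$$
Together with $\mathrm I^{\rm ensemble}/\mathrm I_b\to1-\alpha$, this proves both limits.

Finally, $(1-\alpha)\frac3{d+1}+\alpha\frac1{d+1}=\alpha$, so $\log C$ is a Jensen gap of $\log M$. On $[0,1]$,
$$(\log M)''(u)=\psi'(2-u)+\psi'(1+u)+\mathrm{Var}_u(\log a)\in\Big[0,\ \frac{\pi^2}3-1+\frac{\omega^2}4\Big],$$
where $\mathrm{Var}_u$ is taken under the density proportional to $a^{1-u}$. Therefore
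$$0\le\log C\le\frac{\alpha(1-\alpha)}2\Big(\frac2{d+1}\Big)^2\Big(\frac{\pi^2}3-1+\frac{\omega^2}4\Big)\le\frac{14+2\omega^2}{d^3}.\qquad∎$$
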